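# Optimal Partition Selection driven by Curiosity

Claude

*Autonomous unpublished manuscript*

## Abstract

In curiosity-driven region selection, a learner spreads samples over the cells of a given partition. Each cell is charged a sampling error plus a penalty on the range of the variance inside it. We let the partition move, and ask whether one stream of samples can be optimal at every time for the best partition of that time. When the variance is known, we show that it can, exactly, for the partitions of a tree, and we characterize the finite families of partitions for which this holds for all monotone losses. When the variance is unknown and Lipschitz in dimension $D$, we determine the minimax regret up to constant factors. It is $T^{D/(2D+1)}$ for $D\le1$, a rate attained without looking at the data, and $T^{(D+1)/(2D+4)}(\ln T)^{1/(2D+4)}$ for $D>1$. On cubes of dimension at least two, our procedure, Hierarchical Optimistic Partition sElection (HOPE), matches the best partition with asymptotic factor one for every non-constant variance function. On the interval, no algorithm does.

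## 1 Introduction

Curiosity-driven agents such as R-IAC (Baranes and Oudeyer [2009]) split a space into regions while deciding which region to sample. Maillard [2012] gave the second task a formal objective, and analyzed the algorithm HORSE.C for a partition fixed in advance. This extends active learning in multi-armed bandits (Antos et al. [2010], Carpentier et al. [2011], Aznag et al. [2026]), where the groups are also fixed.

**Motivation.** The curiosity penalty of a fixed cell does not decrease with sampling. Only splitting the cell reduces it. Maillard [2012] left the choice of the partition for future work and named two obstacles: reusing earlier samples, and the large number of candidate partitions. Behind the first lies a question that makes sense even without noise. Samples cannot be moved once drawn, so *does being optimal for today's partition prevent being optimal for tomorrow's?* If it does not, what remains to be paid for learning the partition?

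**Contribution.** We compare the learner with an oracle that knows the variance, and that chooses a new partition and reallocates all its samples at every round.

- With known variance, one sequence of points equals this oracle at every round. Among finite families of partitions, such sequences exist for all monotone losses exactly when the family satisfies a min-max identity called tightness.
- With unknown variance, we prove an oracle inequality with leading constant one. Its remainder is optimal, logarithm included.
- There is a threshold at $D=1$. Above it, observations improve the minimax regret polynomially. At or below it, they improve it by at most a constant factor.

To our knowledge, neither upper nor lower bounds were known for this problem. The closest statistical work is Carpentier and Munos [2013], who compete with the partitions of a tree for stratified integration, with an additive loss and a fixed budget. The closest deterministic work is Binev [2018], who grows near-best partitions and allocations for an additive approximation error. The min-max recursion we use is that of HOO (Bubeck et al. [2011]), and a similar one appears in Binev [2018]. For a fixed partition, optimality of greedy allocation is classical (Ibaraki and Katoh [1988]). Tightness comes from Edmonds and Fulkerson [1970] and Gurvich [1975]. Our lower bounds use the standard device of hidden bumps. The logarithm arises as in sparse sequential testing (Malloy and Nowak [2014]), and the passage to a single bad instance is in the spirit of Antos et al. [2000].

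**Outline.** Sections 2 and 3 give the setting and assumptions, Section 4 the algorithm, and Section 5 the results. All proofs are in the appendices.

## 2 Setting: Region allocation against the best partition

Sampling a point $x\in\mathcal X$ returns a fresh variable $Y\sim\nu(x)$, whose covariance matrix has trace $\rho(x)$. Fix $\lambda>0$. For a region $R$ of volume $|R|$, let
$$a_R=\sup_R\rho,\qquad w_R=\sup_R\rho-\inf_R\rho,\qquad b_R=\lambda|R|w_R .$$
We call $b_R$ the penalty of $R$. The pseudo-loss of Maillard [2012], for a partition $\mathcal P$ and an integer allocation $n$, is
$$\mathfrak L(\mathcal P,n)=\max_{R\in\mathcal P}\Big\{\frac{a_R}{n(R)}+b_R\Big\}.$$
It is infinite if some cell has no sample. Unless stated otherwise, a partition consists of finitely many nodes of the tree of Section 3.

**Goal.** At round $t$ the learner samples a point $X_t$, then announces a partition $\mathcal P_t$. It may randomize. Writing $N_t(R)$ for the number of samples in $R$ so far, it suffers $\mathfrak L_t=\mathfrak L(\mathcal P_t,N_t)$.

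**Regret.** We define
$$\mathfrak L_t^*=\min\Big\{\mathfrak L(\mathcal P,n)\ ;\ \mathcal P\text{ a partition},\ \sum_{R\in\mathcal P}n(R)=t\Big\},\qquad \mathfrak R_T=\sum_{t=1}^T(\mathfrak L_t-\mathfrak L_t^*).$$
Every term of $\mathfrak R_T$ is non-negative.

## 3 Assumptions

**Sampling.** Any point may be sampled at any time, possibly repeatedly.

**Unknown distribution.** Observations lie in $[0,1]^d$, so $\rho\le d/4$. For a known metric $\ell_2$, we have $|\rho(x)-\rho(x')|\le\ell_2(x,x')$. We assume nothing about the mean.

**Hierarchy.** The space $\mathcal X$ has volume one and is the root of an infinite binary tree. Each node is the disjoint union of its two children, which have equal volume.

**Exponential decays.** A node $R$ of depth $h$ has diameter at most $c_2\gamma_2^h$, with $\gamma_2\in(0,1)$. For the lower bounds we also assume, as in Bubeck et al. [2011], that $R$ contains an open ball with some center $x_R$ and radius $c_2'\gamma_2^h$. The dimension $D>0$ is defined by $\gamma_2=2^{-1/D}$. Thus $w_R\le c_2|R|^{1/D}$, and $D>1$ means that diameters decay more slowly than volumes.

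**Example 1.** The cube $[0,1)^D$ with the sup-norm, halved along each coordinate in turn, satisfies these assumptions with $c_2=2$ and $c'_2=1/4$.

**Notation.** Constants $c,C>0$, and those hidden in $\asymp$, depend only on $D,d,\lambda,c_2,c_2'$ and may change between occurrences. The two relevant rates are
$$\varphi_t=t^{-\frac{D+1}{2D+1}},\qquad \psi_t(\delta)=\frac1{\sqrt t}\Big(\frac{\ln(et/\delta)}{t}\Big)^{\frac1{2D+4}},$$
and we write $\psi_t=\psi_t(1)$. Note that $\varphi_t\le\psi_t$ if $D\le1$, while $\psi_t=o(\varphi_t)$ if $D>1$.

If some partition has $K$ cells with penalties at most $b$, then
$$\mathfrak L_t^*\le CK/t+b. \tag{1}$$
Indeed, allocate evenly if $K\le t$, and use the root otherwise. Taking all nodes of depth $h$, with $2^h\asymp t^{D/(2D+1)}$, gives $\mathfrak L_t^*\le C\varphi_t$.

## 4 Allocation algorithm

### 4.1 High-probability upper bounds on the loss

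Fix $\delta\in(0,1]$, and let $\Lambda=\ln(e/\delta)$ and $\varepsilon_k=d2^{-k}$. For $k\ge1$, let $h_k$ be the smallest depth with $c_2\gamma_2^{h_k}\le\varepsilon_k/2$.

*Survey $k$* picks one point in each node of depth $h_k$, and draws there
$$s_k=\big\lceil \tfrac12 4^k\ln(2^{h_k+k+1}/\delta)\big\rceil$$
pairs $(Y,Y')$. On that node, $\hat\rho_k$ is the average of $\|Y-Y'\|^2/2$ over these pairs. The survey uses at most $C2^{k(D+2)}(k+\Lambda)$ samples.

With $\hat\rho_0=0$, we set $U^k_R(0)=\infty$ and, for $n\geq1$,
$$U_R^k(n)=\frac{\max_R\hat\rho_k+\varepsilon_k}{n}+\lambda|R|\Big(\max_R\hat\rho_k-\min_R\hat\rho_k+2\varepsilon_k\Big).$$

**Proposition 1.** *There is an event $\Omega$ of probability at least $1-\delta$ on which, for $k=0$ and every completed survey $k$, every node $R$ and every $n\ge1$,*
$$\frac{a_R}{n}+b_R\ \le\ U^k_R(n)\ \le\ \frac{a_R+2\varepsilon_k}{n}+b_R+4\lambda|R|\varepsilon_k .$$

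### 4.2 Hierarchical Optimistic Partition sElection (HOPE)

Consider cell losses $f_R:\mathbb N\to[0,\infty]$ with $f_R(0)=\infty$, and current counts $N$. Set $B(R)=\infty$ if $R$ is empty, that is, if $N(R)=0$. Otherwise, with $R',R''$ the children of $R$, set
$$B(R)=\min\big\{f_R(N(R)),\ \max\{B(R'),B(R'')\}\big\}.$$
The recursion stops as soon as one child is empty, so it is finite. By induction, the *root value* is
$$B(\mathcal X)=\min_{\mathcal P}\max_{R\in\mathcal P}f_R(N(R)).$$
The recursion also returns a minimizing partition, so candidates are never enumerated.

A *descent* starts at the root and moves to a child of largest $B$, preferring an empty child. On reaching an empty node, it samples any point $x$ in it. The values $B$ do not decrease along this path, and all deeper nodes containing $x$ are empty. Hence
$$f_R(N(R))\ge B(\mathcal X)\quad\text{for every node }R\ni x. \tag{2}$$

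HOPE performs descents on the optimistic losses. It runs a new survey only when the root value has become small enough to justify the expense.

> **Algorithm 1: HOPE.** Let $L_k=\big(2^{k(D+3)}(k+\Lambda)\big)^{-1/2}$. Start in phase $k=0$ and repeat:
>
> 1. Compute $B(\mathcal X)$ for the losses $U^k$. If it is the smallest root value computed so far, adopt a partition attaining it.
> 2. If $B(\mathcal X)>L_k$, draw one sample by descent.
> 3. Otherwise, increase $k$ by one and run survey $k$.
>
> Each round ends, just before the next sample is drawn, by announcing the last adopted partition.

## 5 Performance analysis of the HOPE algorithm

We begin with known losses, where reusing samples turns out to be free.

**Theorem 1 (Exact optimality at all times).** *Let the $f_R$ be non-increasing, and draw every sample by descent. After $t$ samples, for every $t\ge1$,*
$$B(\mathcal X)=\min\Big\{\max_{R\in\mathcal P}f_R(n(R))\ ;\ \mathcal P\text{ a partition},\ \sum_{R\in\mathcal P}n(R)=t\Big\}.$$
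*In particular, a learner who knows $\rho$ can achieve $\mathfrak R_T=0$ for all $T$.*

To see what the tree contributes, let $\Pi$ be any finite family of finite partitions of $\mathcal X$, and let $\mathcal P(x)$ be the cell of $\mathcal P$ containing $x$. Call $\Pi$ *tight* if, for all real numbers $u_R$ attached to its cells,
$$\min_{\mathcal P\in\Pi}\max_{R\in\mathcal P}u_R=\max_{x\in\mathcal X}\min_{\mathcal P\in\Pi}u_{\mathcal P(x)} .$$

**Proposition 2.** *The family $\Pi$ is tight if and only if, for all non-increasing real cell losses, some sequence of points attains at every time the optimal loss over $\Pi$ and over allocations.*

Freedom in the direction of splits destroys tightness. Consider the partitions of a $2\times2$ board into rectangles. Let $u=1$ on the whole board, the top row, the left column, the top-right square and the bottom-left square, and let $u=0$ on other cells. The two sides of the identity are then $1$ and $0$.

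We now turn to unknown variance.

**Theorem 2 (Regret bound for HOPE).** *With probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$\mathfrak L_t\le\mathfrak L_t^*+C\,\psi_t(\delta)\min\Big\{1,\Big(\frac{\psi_t(\delta)}{\mathfrak L_t^*}\Big)^{\frac{D+1}{D+3}}\Big\}.$$

The remainder decreases as the optimal loss increases. The proof counts the samples needed to reach a level $L$. We first modify the oracle's partition so that its needs are stable under estimation errors. By (2), descents then cannot overfill any of its cells, although the algorithm never identifies it. Errors of size $\varepsilon$ waste about $\varepsilon/L^2$ samples, and the thresholds $L_k$ balance this against the cost of the surveys.

**Theorem 3 (Minimax regret).** *For all large $T$, with the infimum over algorithms that may know $T$,*
$$\inf\ \sup_\nu\ \mathbb E\,\mathfrak R_T\ \asymp\ \begin{cases}T^{\frac D{2D+1}}&\text{if }D\le1,\\[3pt] T^{\frac{D+1}{2D+4}}(\ln T)^{\frac1{2D+4}}&\text{if }D>1.\end{cases}$$
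*The first rate is attained by an algorithm that ignores all observations, and the second by HOPE with $\delta=1/T$.*

Informally, $t$ samples cannot exclude bumps of height $r\approx(\ln t/t)^{1/(D+2)}$ on a flat variance function. A learner using $m$ cells therefore risks a loss of $m/t+r/m$, which is at least $\sqrt{r/t}\approx\psi_t$. The oracle isolates the few bumps almost for free.

The next result shows that the refined remainder of Theorem 2 is also sharp, and that the obstruction for $D\le1$ persists on a fixed instance.

**Theorem 4.**

(a) *Let $D>1$. Let $\rho_0$ be a non-constant $1$-Lipschitz function with values in $[1/8,3/16]$, equal to $1/8$ outside a node $W$ of volume $1/8$. Suppose that $\mathfrak L^*_t(\rho_0)/\psi_t\to\infty$. Then for all large $t$ and every algorithm, there is an instance with $\mathfrak L_t^*\asymp\mathfrak L_t^*(\rho_0)$ on which, with probability at least $3/8$,*
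$$\mathfrak L_t-\mathfrak L^*_t\ge c\,\psi_t\,(\psi_t/\mathfrak L_t^*)^{\frac{D+1}{D+3}}.$$

(b) *Let $D\le1$. For every algorithm and every $K\ge1$, there is an instance with non-constant $\rho$ such that $\mathbb P(\mathfrak L_t\ge K\mathfrak L_t^*)\ge1/4$ for infinitely many $t$.*

**Corollary 1.** *In Example 1 with $D\ge2$, for every non-constant $\rho$ there is a constant $C_\rho$ such that, with probability at least $1-\delta$, HOPE satisfies for all $t$*
$$\frac{\mathfrak L_t}{\mathfrak L_t^*}\le1+C_\rho\, t^{-\frac{D-1}{(2D+1)(D+3)}}\,\big(\ln(et/\delta)\big)^{\frac1{D+3}} .$$

On the interval, by Theorem 4(b), no algorithm guarantees a limiting ratio of one, or even a limiting ratio bounded independently of $\rho$.

## 6 Discussion

On a tree, neither of the two anticipated obstacles costs anything: samples can be reused without loss, and one recursion handles all candidate partitions. The whole price of learning the partition is statistical. In the worst case it comes from checking that apparently homogeneous regions really are homogeneous.

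HOPE needs the smoothness parameters and a generative model. Its partitions need not be nested, and it may examine several new nodes in one round. We do not know whether the same bound holds when splits are irrevocable. Proposition 2 concerns arbitrary monotone losses, so the price of free split directions for the curiosity loss itself also remains open.

## A Technical details

### A.1 Variance estimation

**Proof of Proposition 1.** At a point $x$, the variable $\|Y-Y'\|^2/2$ lies in $[0,d/2]$ and has mean $\rho(x)$. By Hoeffding's inequality, an average in survey $k$ errs by more than $\varepsilon_k/2$ with probability at most $2\exp(-2s_k4^{-k})\le\delta2^{-h_k-k}$.

A union bound and the choice of $h_k$ give $\|\hat\rho_k-\rho\|_\infty\le\varepsilon_k$ for all completed surveys, with probability at least $1-\delta$. For $k=0$ this bound always holds. Both inequalities follow. □

### A.2 Optimality of descents

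**Proof of Theorem 1.** Let $B_s$ be the root value after $s$ samples. It is non-increasing in $s$, and $B_t$ is at least the stated minimum.

Suppose that $\max_{R\in\mathcal P}f_R(n(R))<B_t$ for some $(\mathcal P,n)$ of total $t$. For $0\le s\le t$, property (2) shows that the cell $R\in\mathcal P$ containing $X_{s+1}$ satisfies
$$f_R(N_s(R))\ge B_s\ge B_t>f_R(n(R)).$$
Hence $N_s(R)<n(R)$. It follows that $N_{t+1}(R)\le n(R)$ for all $R\in\mathcal P$. Summing over cells gives $t+1\le t$, a contradiction. □

**Proof of Proposition 2.** If $\Pi$ is tight, sample a point attaining the maximum for $u_R=f_R(N_s(R))$. This point satisfies (2) for all cells containing it, so the previous proof applies.

Suppose that $\Pi$ is not tight. The left side of the identity is always at least the right side, so it is strictly larger for some $u$. Call a cell *bad* if $u_R$ is at least the left side. Then every partition has a bad cell, while every point lies in some cell that is not bad.

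Each partition has a set of bad cells. Let $\mathcal B_1,\dots,\mathcal B_J$ be the inclusion-minimal such sets, and let $z$ be an integer larger than the size of every partition. Define
$$n_j(R)=\begin{cases}0&\text{if $R$ is not bad},\\ z^j&\text{if }R\in\mathcal B_j,\\ z^{j+1}&\text{otherwise},\end{cases}\qquad f_R(n)=\#\{j\ ;\ n<n_j(R)\}.$$
Since $n_j(R)$ is non-decreasing in $j$, we have $f_R(n)\le J-j$ exactly when $n\ge n_j(R)$.

At time $t_j=z^j\,\#\mathcal B_j<z^{j+1}$, the optimal loss is at most $J-j$. A partition achieving this has no bad cell outside $\mathcal B_j$. By minimality it contains all of $\mathcal B_j$, so all $t_j$ samples must lie in cells of $\mathcal B_j$.

If a sequence were optimal at all times, its first point would therefore lie in a cell of every $\mathcal B_j$. Every partition contains some $\mathcal B_j$, so every cell containing that point would be bad. This is a contradiction. □

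### A.3 Regular partitions

For a partition whose penalties are all below $L$, define
$$\operatorname{cost}_L(\mathcal P)=\sum_{R\in\mathcal P}\frac{a_R}{L-b_R}.$$
Up to rounding, this is the number of samples it needs to reach loss $L$. We will use that a strict descendant of $R$ has penalty at most $b_R/2$.

**Lemma 1.** *Let $0<L\le(1+2\lambda)d$ and $v>0$, and let $\mathcal P$ have all penalties below $L$. There is a partition $\mathcal P'$ with at most $C(1/L+1/v)$ cells, all satisfying $|R|\le v$ and $b_R\le3L/4$, such that*
$$\operatorname{cost}_L(\mathcal P')\le\operatorname{cost}_L(\mathcal P)+C\Big(L^{\frac2D-2}+\frac1{vL}\Big).$$

**Proof. Step 1. Merging small cells.** Let $H$ be the smallest depth with $\lambda d2^{-H}\le2L$. Then $2^H\asymp1/L$, and nodes of depth $H$ have penalty at most $L/2$.

Whenever $\mathcal P$ subdivides such a node $R$, replace the pieces by $R$. One piece had supremum $a_R$, and another had supremum at least $i_R=\inf_R\rho$. So the pieces cost at least $(a_R+i_R)/L$. Since $a_R=i_R+w_R$ and $b_R\le L/2$, the new cost is
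$$\frac{a_R}{L-b_R}\le\frac{a_R}L+\frac{2a_Rb_R}{L^2}\le\frac{a_R+i_R}{L}+\frac{2\lambda|R|w_R^2}{L^2}.$$
As $w_R\le CL^{1/D}$, the total increase is at most $CL^{2/D-2}$. At most $2^H$ cells remain.

**Step 2. Splitting cells with large penalty.** Split once each cell with $b_R>3L/4$. Its children have penalties below $L/2$, so together they cost at most $4a_R/L\le a_R/(L-b_R)$. The cost does not increase, and the number of cells at most doubles.

**Step 3. Splitting large cells.** Replace each cell of volume above $v$ by its descendants of volume in $(v/2,v]$. This creates at most $2/v$ cells. Each has penalty at most $L/2$ and cost at most $d/(2L)$. □

## B Main regret bound

Let $\bar B_t$ be the smallest root value computed by the end of round $t$. The first sample is drawn by descent, so $\bar B_t\le U^0_{\mathcal X}(1)=(1+2\lambda)d$. In particular, announced cells are never empty, and $\mathfrak L_t\le C$ always. Since counts only grow, $\mathfrak L_t\le\bar B_t$ on $\Omega$.

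### B.1 Counting samples

**Lemma 2.** *On $\Omega$, let $0<L<\bar B_t$, and let $k$ be the smallest index with $L_k\le L$. For every partition $\mathcal P$ with all penalties below $L$,*
$$t\le\operatorname{cost}_L(\mathcal P)+C\varepsilon_k/L^2 .$$

**Proof.** We have $L\le C2^{-k(D+3)/2}$, because $L<L_{k-1}$ if $k\ge1$ and $L\le C$ if $k=0$. Writing $\eta=2\varepsilon_k/L$, we deduce
$$L^{2/D}\le C\varepsilon_k,\qquad c\le\eta\le C/L. \tag{3}$$

**Step 1. Surveys.** All root values so far exceed $L\geq L_k$, so survey $k+1$ has not started. If $k\ge1$, the surveys have used at most
$$C2^{k(D+2)}(k+\Lambda)\le C\varepsilon_k/L_{k-1}^2\le C\varepsilon_k/L^2$$
samples. If $k=0$, they have used none.

**Step 2. Accuracy at each descent.** Consider a descent made in phase $j\le k$ with root value $B$. We claim that $\varepsilon_j\le\eta B$. For $j=k$ this follows from $B>L$. For $j<k$ we have $B>L_j$, and $\varepsilon_j/L_j$ increases with $j$. Thus $\varepsilon_j/B\le\varepsilon_{k-1}/L_{k-1}\le\eta$.

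**Step 3. No cell is overfilled.** Take $\mathcal P'$ from Lemma 1 with $v=1/(32\lambda\eta)$. For $R\in\mathcal P'$, set $\theta_R=4\lambda\eta|R|\le1/8$.

Suppose that a descent with root value $B$ lands in $R$ when $R$ already holds $n\ge1$ samples. By (2), $B\le U_R^j(n)<\infty$. Proposition 1 and Step 2 then give
$$B\le\frac{a_R+2\eta B}{n}+b_R+\theta_RB .$$
Since $B>L$ and $b_R\le3L/4$, we have $(1-\theta_R)B-b_R\ge B/8$. Therefore
$$n\le\frac{a_R}{(1-\theta_R)L-b_R}+16\eta\le\frac{a_R}{L-b_R}+\frac{32a_R\theta_R}{L}+16\eta .$$
The number of descents landing in $R$ exceeds the right side by at most one.

**Step 4. Summary.** We sum over $\mathcal P'$, using $\sum_R\theta_R=4\lambda\eta$ and Lemma 1. The number of descents is at most
$$\operatorname{cost}_L(\mathcal P)+C\Big(L^{\frac2D-2}+\frac\eta L+(1+\eta)\Big(\frac1L+\eta\Big)\Big).$$
By (3), the last term is at most $C\varepsilon_k/L^2$. Adding Step 1 concludes the proof. □

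### B.2 Proofs of the upper bounds

**Proof of Theorem 2.** Work on $\Omega$ and write $\psi=\psi_t(\delta)$. The claim is immediate if $\bar B_t\le\max\{\psi,\mathfrak L_t^*\}$. Otherwise, take $L$ with $\max\{\psi,\mathfrak L^*_t\}<L<\bar B_t$.

An optimal pair $(\mathcal P,n)$ for round $t$ satisfies $a_R\le n(R)(\mathfrak L_t^*-b_R)$. Hence
$$\operatorname{cost}_L(\mathcal P)\le\sum_{R\in\mathcal P}n(R)\frac{\mathfrak L^*_t-b_R}{L-b_R}\le\frac{t\,\mathfrak L_t^*}{L}.$$
Lemma 2 now gives $L-\mathfrak L^*_t\le C\varepsilon_k/(tL)$.

Since $L>\psi\ge1/t$ and $L_j\le2^{-j}$, we have $k\le\lceil\log_2t\rceil$. Thus $L_k\le L$ implies $\varepsilon_k\le C(L^2\ln(et/\delta))^{1/(D+3)}$. Substituting,
$$L-\mathfrak L_t^*\le C\psi\,(\psi/L)^{\frac{D+1}{D+3}} .$$
Bound $L$ from below by $\max\{\psi,\mathfrak L_t^*\}$ on the right, and let $L\uparrow\bar B_t$ on the left. □

**Proof of the upper bounds in Theorem 3.** For $D>1$, sum Theorem 2 over $t\le T$ with $\delta=1/T$. The complement of $\Omega$ contributes at most $C$ to the expected regret.

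For $D\le1$, run descents with $f_R(n)=d/(4n)+\lambda c_2|R|^{1+1/D}$, which dominates the true loss. By Theorem 1 and the uniform partition used after (1), the root value is at most $C\varphi_t$. Sum over $t$. □

**Proof of Corollary 1.** By Theorem 2, the ratio is at most $1+C(\psi_t(\delta)/\mathfrak L_t^*)^{(2D+4)/(D+3)}$. It therefore suffices to show that $L=\mathfrak L_t^*\ge c_\rho\varphi_t$.

Choose $u$ strictly between $\inf\rho$ and $\sup\rho$, and let $f=\max\{\rho,u\}$. This function is continuous and non-constant. So, in some coordinate direction, there is a set of lines of positive $(D-1)$-dimensional measure along which the range of $f$ is bounded below.

On each line, the range of $f$ is at most the sum of its ranges over the cells met. The range of $f$ on $R$ is at most $w_R$, and is zero unless $a_R>u$. The projection of $R$ has measure at most $2|R|^{1-1/D}$. Integrating over the lines, an optimal partition satisfies
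$$c_\rho\le\sum_{R\,;\,a_R>u}w_R|R|^{1-1/D}.$$
Each term is at most $\min\{L|R|^{-1/D}/\lambda,\ c_2|R|\}\le CL^{D/(D+1)}$. Each cell in the sum holds at least $u/L$ samples, so there are at most $tL/u$ terms. This gives $tL^{(2D+1)/(D+1)}\ge c_\rho$, after changing $c_\rho$. □

## C Lower bounds

### C.1 Hidden bumps

For $u\in[1/8,3/16]$, let $q_u$ put masses $2u,\,1-4u,\,2u$ on $0,\,1/2,\,1$. It has mean $1/2$ and variance $u$. We identify a function $\rho$ with the instance $\nu(x)=q_{\rho(x)}$, any other output coordinates being constant. Comparing power series shows that $1+4u(\cosh(s/2)-1)\le e^{us^2/2}$. So these instances also meet the distributional assumptions of Maillard [2012].

A *background* is a pair $(\rho_0,W)$ such that $W$ is a finite union of nodes with $|W|\le1/8$, and $\rho_0$ is $1$-Lipschitz, takes values in $[1/8,3/16]$, and equals $1/8$ outside $W$.

For a depth $h$, write $M=2^h$ and $r=c_2'\gamma_2^{h+1}$. Given an integer $n\geq2$ and a constant $\kappa>0$, take the smallest $h$ such that
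$$M\ge4\sqrt{\lambda rn}\qquad\text{and}\qquad r^2n/M\le\kappa\ln n .$$
Set $\tau=\tau_n=\frac14\sqrt{\lambda r/n}$ and $m=8n\tau$. Since $M\asymp r^{-D}$, we have $r\asymp\min\{n^{-1/(2D+1)},(\ln n/n)^{1/(D+2)}\}$. For large $n$, it follows that
$$\tau\asymp\min\{\varphi_n,\psi_n\},\qquad M\ge2m,\qquad\frac{\lambda r}{2m}=\tau,\qquad h\asymp\ln n .$$
There is $\beta>0$, depending only on $D$, such that for any fixed $\kappa$ we have $m\ge n^\beta$ for large $n$. We fix $\kappa=\beta/8192$.

For a node $Q$ of depth $h$ with left child $Q'$, let $g_Q(x)=(r-\ell_2(x,x_{Q'}))_+$. This bump vanishes outside $Q'$, and has range $r$ on $Q$. For a set $S$ of depth-$h$ nodes disjoint from $W$, let
$$\rho_S=\rho_0+\sum_{Q\in S}g_Q .$$
This is the maximum of $\rho_0$ and the functions $1/8+g_Q$, so it is $1$-Lipschitz. Its values lie in $[1/8,3/16]$ once $r\le1/16$. Our *prior* includes each eligible node in $S$ independently with probability $p=\sqrt m/M$.

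**Lemma 3.** *Fix a background. For all large $n$, every algorithm and every round $t$, the event*
$$\{N_t(\mathcal X\setminus W)>n\}\ \cup\ \{\mathfrak L_t\ge\tau\}$$
*has probability at least $1/2$ under the prior. Consequently, it has probability at least $3/8$ under some $\rho_S$ with $\#S\le8\sqrt m$.*

**Proof. Step 1. Many nodes are exposed.** Let $E$ be the event that $N_t(\mathcal X\setminus W)\le n$ and every cell of $\mathcal P_t$ holds more than $1/(8\tau)$ samples. It is determined by the history. Since $\rho_S\ge1/8$, it contains the complement of the event in the statement.

On $E$, at most $m$ cells are disjoint from $W$. For large $n$, a cell of volume below $1/(2m)$ is either inside $W$ or disjoint from it. Such cells, together with $W$, therefore cover volume at most $5/8$.

Thus at least $3M/8$ nodes of depth $h$ are disjoint from $W$ and lie in a cell of volume at least $1/(2m)$. Call them *exposed*. If an exposed node belongs to $S$, then $\mathfrak L_t\ge\lambda r/(2m)=\tau$.

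**Step 2. Few bumps can be ruled out.** Keep only the first $n$ samples outside $W$ drawn by round $t$. Let $Z_Q$ be the log-likelihood ratio of "no bump" against "bump" for those falling in $Q$, and let $n_Q$ be their expected number. Then $\sum_Qn_Q\le n$.

A sample at bump height $g\le r$ adds $-\ln(1\pm8g)$ to $Z_Q$, which is at most $16r$ in absolute value. Given $S$ and the past, this increment has mean $-\frac12\ln(1-64g^2)\le64r^2$ if $Q\notin S$, and non-positive mean otherwise. Separating the drift from the martingale part gives
$$\mathbb E(Z_Q)_+\le64r^2n_Q+16r\sqrt{n_Q}\le1+128r^2n_Q .$$
Hence $\mathbb E\sum_Q(Z_Q)_+\le M(1+128\kappa\ln n)$.

Let $A=16(1+128\kappa\ln n)=16+\frac\beta4\ln n$. By Markov's inequality, with probability at least $3/4$, at most $M/4$ nodes have $Z_Q>A$. Call this event $F$.

**Step 3. The posterior.** The likelihood of the history factorizes over nodes, so the indicators of $\{Q\in S\}$ remain independent given the history. On $E$, no sample outside $W$ was discarded in Step 2. A node with $Z_Q\le A$ then has posterior probability at least
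$$\frac{pe^{-A}}{1-p+pe^{-A}}\ge pe^{-A}.$$
On $E\cap F$, at least $M/8$ exposed nodes satisfy $Z_Q\le A$. The conditional probability that none belongs to $S$ is at most $\exp(-\sqrt m\,e^{-A}/8)$. This is below $1/4$ for large $n$, because $\sqrt m\,e^{-A}\ge e^{-16}n^{\beta/4}$.

The event of the statement thus fails with probability at most $1/4+1/4$. The last claim follows from $\mathbb P(\#S>8\sqrt m)\le1/8$. □

**Lemma 4.** *Fix a background. For large $n$, the set $\mathcal X\setminus W$ has a partition into at most $C_W+3h\,\#S$ nodes, with penalties at most $\tau/h$ under $\rho_S$. Here $C_W$ depends only on $W$. If $\#S\le8\sqrt m$, the number of these nodes is $o(m)$.*

**Proof.** Start from a fixed partition of $\mathcal X\setminus W$ into $C_W$ nodes. Isolate each $Q\in S$ with at most $h$ splits, then cut it into between $h$ and $2h$ nodes of equal volume. These have penalty at most $\lambda r/(Mh)\le\tau/h$. On all other cells $\rho_S$ is constant. Finally, $h\sqrt m=o(m)$. □

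### C.2 Proofs of the lower bounds

**Proof of the lower bounds in Theorem 3.** Take $W=\emptyset$, $\rho_0=1/8$ and $n=T$. Let $t\in[T/2,T]$. Under the prior, Lemma 3 gives $\mathbb E\,\mathfrak L_t\ge\tau/2$. Lemma 4 and (1) give
$$\mathbb E\,\mathfrak L_t^*\le C(1+h\sqrt m)/T+\tau/h=o(\tau),$$
because $\tau=m/(8T)$. Summing over these rounds, the expected regret under the prior is at least $cT\min\{\varphi_T,\psi_T\}$. Some instance does at least as badly. □

**Proof of Theorem 4(a). Step 1. Choice of the instance.** Write $L=\mathfrak L_t^*(\rho_0)$, so that $\psi_t=o(L)$ and $L\le C\varphi_t\le Ct^{-1/2}$. Let $n$ be the largest integer with $\tau_n\ge8L$. Then $\tau\asymp\psi_n\asymp L$, $n=o(t)$ and $\ln n\asymp\ln t$. Consequently,
$$n/t\asymp(\psi_t/L)^{\frac{2D+4}{D+3}},\qquad tL\le C/L=o(n). \tag{4}$$
Take the set $S$ given by Lemma 3 for the background $(\rho_0,W)$ and round $t$.

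**Step 2. The optimal loss keeps its order.** Under both $\rho_0$ and $\rho_S$, nodes strictly containing $W$ have penalties bounded away from zero. So for large $t$, any partition with loss $O(L)$ contains a partition of $W$.

Take an optimal pair for $\rho_0$. Inside $W$, replace each count $n(R)\ge1/(8L)$ by $\lfloor n(R)/2\rfloor\ge n(R)/3$. Spread the remaining samples, at least $t/2$ of them, over the partition of Lemma 4, where the loss is then $o(\tau)$. This gives $\mathfrak L_t^*(\rho_S)\le3L$. Exchanging the roles of $\rho_0$ and $\rho_S$ gives $\mathfrak L_t^*(\rho_S)\ge L/3$.

**Step 3. The regret.** Work on the event of Lemma 3. If $\mathfrak L_t\ge\tau$, then $\mathfrak L_t-\mathfrak L_t^*\ge5L$.

Otherwise, $L'=\mathfrak L_t$ lies in $[L/3,\tau]$, and $N_t(W)<t-n$. The cells of $\mathcal P_t$ inside $W$ number at most $8tL'$, and cost at most $t-n$ at level $L'$. Apply to them Step 2 of Lemma 1, so that their penalties are at most $3L'/4$.

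Let $\xi=n/(32t)$. Lowering the level to $(1-\xi)L'$ multiplies their cost by at most $1/(1-4\xi)\le1+8\xi$, which leaves it at most $t-3n/4$. Rounding up adds at most $16tL'=o(n)$ samples, by (4). Outside $W$, the partition of Lemma 4 reaches the same level with $o(m)/L=o(n)$ samples. Hence $\mathfrak L_t^*\le(1-\xi)L'$.

In both cases $\mathfrak L_t-\mathfrak L_t^*\ge cLn/t$, and (4) concludes the proof. □

**Proof of Theorem 4(b). Step 1. One scale.** Here $\tau\asymp\varphi_n$. Fix a background with $|W|<\omega\le1/8$. For large $n$, Lemma 3 with $t=n$ gives a set $S$ with $\#S\le8\sqrt m$ such that $\mathbb P(\mathfrak L_n\ge\tau)\ge3/8$ under $\rho_S$.

The oracle can cut $W$ into nodes of volume of order $(\omega/n)^{D/(2D+1)}$ and give them half of the samples. Their loss is at most
$$C(\omega/n)^{\frac{D+1}{2D+1}}\le C\sqrt\omega\,\tau .$$
By Lemma 4, the other half achieves loss $o(\tau)$ outside $W$. We fix $\omega$, independently of the background, so that $\mathfrak L_n^*(\rho_S)\le\tau/(4K)$ for large $n$.

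The nodes of $S$ have total volume at most $4/\sqrt m$. For large $n$, adding them to $W$ therefore makes $\rho_S$ a background whose set still has volume below $\omega$.

**Step 2. Infinitely many scales.** Start from one bump of height at most $1/16$ in a node of volume below $\omega$. Iterate Step 1 with $n_1<n_2<\cdots$ to obtain functions $\rho_1\le\rho_2\le\cdots$. Their limit $\rho$ is $1$-Lipschitz and non-constant.

The bumps have disjoint supports, and their heights tend to zero with $n$. Choosing each $n_{j+1}$ large enough, we can ensure that
$$\|\rho-\rho_j\|_\infty\le\min\Big\{\frac1{32n_j},\ \frac{\tau_{n_j}}{4K(1+2\lambda)}\Big\}.$$
The total variation distance between $q_u$ and $q_{u'}$ is $4|u-u'|$. So the laws of the first $n_j$ rounds under $\rho$ and $\rho_j$ are within $1/8$ in total variation. Moreover, every finite loss changes by at most $\tau_{n_j}/(4K)$.

Under $\rho$, we thus have $\mathfrak L^*_{n_j}\le\tau_{n_j}/(2K)$, while $\mathfrak L_{n_j}\ge3\tau_{n_j}/4$ with probability at least $1/4$. This holds for every $j$. □
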